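# Recoverability of Latent Domain Plug-and-Play Radio Map Estimation Without Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio map estimation (RME) infers a spatio-spectral power tensor from the spectra recorded at a few locations. Xu, Cheng, Chen, Pu and Fu gave a recoverability theorem for an RME criterion that applies plug-and-play (PnP) denoisers to the latent factors of the map. Their argument covers the solution set by a net, takes a union bound over the net, and transfers the estimate back to the whole set. This work proves the theorem without those steps. A short deterministic inequality bounds the sampling gap of every candidate map by its energy and one scalar statistic of the data. A single tail bound for that statistic then gives the theorem with its original constants. It also gives a sharper bound that contains no covering number.

**Index Terms:** Radio map estimation, plug-and-play denoising, tensor completion, recoverability analysis, sampling without replacement.

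## I. Introduction

A radio map records received power over space and frequency. Sensors occupy only part of the region of interest, so estimating the map requires prior information. The method of Xu *et al.* [1] obtains this information from image denoisers, applied to the spatial loss field (SLF) of each emitter. Its main theoretical result, [1, Theorem 1], bounds the error of any optimal solution when the denoisers are linear.

The substance of that theorem is a uniform bound on the gap between the fitting error at the sensors and the fitting error on the whole grid. Such gaps are customarily controlled by covering arguments [2], [3]. The solution set of [1], however, lies in a Frobenius ball, and the radius of this ball already appears in the bound to be proved. This makes a direct argument possible.

**Contributions.**

- **A Deterministic Gap Inequality.** We bound the gap of all nonnegative tensors at once, for every placement of the sensors. The proof uses the triangle inequality and the fact that $(y-x)^2\le y^2+x^2$ for $x,y\ge0$.
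- **A Short Recoverability Proof.** We deduce [1, Theorem 1] and a sharper form of it. The only external result is Serfling's inequality for one sample mean, which [1] also uses. No lemma of [1] is invoked.

**Notation:** The symbols $\circ$ and $\circledast$ stand for the outer and entrywise products, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. Inequalities between arrays are entrywise. We write $\boldsymbol s_r=\operatorname{vec}(\boldsymbol S_r)$, and $\operatorname{mat}$ is the inverse of $\operatorname{vec}$. The covering number $\mathrm N(\mathbb X,\epsilon)$ is the least number of balls of radius $\epsilon$ that cover $\mathbb X$. References to [1] are to its arXiv version of January 2025.

## II. Problem Statement and Challenges

### A. Problem Statement

The region has $n=MN$ cells, $K$ frequency bins and $R$ emitters. The true map and its noisy version are

$$
\mathcal X^\natural=\sum_{r=1}^R\boldsymbol S_r^\natural\circ\boldsymbol c_r^\natural,\qquad 
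\mathcal Y=\mathcal X^\natural+\mathcal V\in\mathbb R^{M\times N\times K}.
$$

Sensors occupy a set $\Omega$ of $m\ge2$ cells. The mask $\mathcal O$ equals one on the fibers over $\Omega$ and zero elsewhere, and only $\mathcal O\circledast\mathcal Y$ is observed.

**Assumption 1.** Each denoising matrix $\boldsymbol W_r\in\mathbb R^{n\times n}$ is symmetric, with eigenvalues in $[0,1]$.

This is part of [1, Assumption 1], and the rest of that assumption will not be needed. Write $\boldsymbol W_r=\boldsymbol Q_r\boldsymbol\Lambda_r\boldsymbol Q_r^\top$, where $\boldsymbol\Lambda_r$ holds the nonzero eigenvalues and $\boldsymbol Q_r$ has orthonormal columns. For $\rho,\zeta>0$, put

$$
\boldsymbol A_r=\tfrac\rho2\,\boldsymbol Q_r(\boldsymbol\Lambda_r^{-1}-\boldsymbol I)\boldsymbol Q_r^\top\succeq\boldsymbol 0 .
$$

The estimator of [1] is

$$
\begin{aligned}
\underset{\{\boldsymbol S_r,\boldsymbol c_r\}}{\text{minimize}}\quad&
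\Big\|\mathcal O\circledast\Big(\mathcal Y-\sum_r\boldsymbol S_r\circ\boldsymbol c_r\Big)\Big\|^2
+\sum_r\boldsymbol s_r^\top\boldsymbol A_r\boldsymbol s_r+\zeta\sum_r\|\boldsymbol c_r\|^2\\
\text{subject to}\quad&\boldsymbol S_r\ge0,\quad \boldsymbol c_r\ge0,\quad \boldsymbol s_r\in\operatorname{range}(\boldsymbol Q_r).
\end{aligned}\tag{1}
$$

The SLF penalty is the known regularizer whose proximal map is $\boldsymbol W_r$ [4], [5]. Indeed, over $\boldsymbol z=\boldsymbol Q_r\boldsymbol t$, the function $\boldsymbol z^\top\boldsymbol A_r\boldsymbol z+\frac\rho2\|\boldsymbol z-\boldsymbol e\|^2$ is minimized at $\boldsymbol t=\boldsymbol\Lambda_r\boldsymbol Q_r^\top\boldsymbol e$.

The following conditions are not listed in the statement of [1, Theorem 1], but each is used in its proof.

**Assumption 2.**

- (i) The complete tensor $\mathcal Y$ is fixed, and $\Omega$ is uniform among the sets of $m$ cells.
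- (ii) The true factors are feasible for (1).
- (iii) The power values satisfy $\mathcal Y\ge0$.

Condition (i) underlies the use of Serfling's inequality in [1, Appendix B], and (iii) is invoked there explicitly to derive the constant $\xi$. Without (ii), the regularizer is infinite at the true factors. Signed data are discussed in Section IV-B.

### B. Existing Approaches

The central quantity is

$$
\operatorname{Gap}(\mathcal X,\Omega)=\left|\frac{\|\mathcal O\circledast(\mathcal Y-\mathcal X)\|}{\sqrt{mK}}-\frac{\|\mathcal Y-\mathcal X\|}{\sqrt{nK}}\right|.
$$

Wang and Xu [2] reduced the error of matrix completion to such a gap, and bounded the gap with an $\epsilon$-net. Shrestha, Fu and Hong [3] carried this scheme over to radio maps. Covering numbers also enter the later analyses of quantized RME [6] and diffusion-based RME [7].

The proof in [1] follows [3]. It bounds the optimal factors, covers each factor ball, and combines the two covers into a net of products. It then applies a tail bound at each net point, sums the failure probabilities, and extends the estimate off the net. We keep the reduction of [2] and the factor radii of [1], and replace the remaining steps.

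### C. Challenges of the Covering Argument

Besides its length, the net argument meets two difficulties here. First, the radii of the solution set depend on $\Omega$. The net points are therefore random, and a tail bound for fixed points does not apply to them directly. Second, moving a tensor by $\epsilon$ changes its squared loss by a term linear in $\epsilon$, whereas the extension step in [1, Appendix B] accounts only for the quadratic term. Neither difficulty arises below.

## III. Proposed Method

The placement of the sensors will enter only through the scalar

$$
D(\Omega)=\left|\frac{\|\mathcal O\circledast\mathcal Y\|^2}{mK}-\frac{\|\mathcal Y\|^2}{nK}\right|,
$$

which involves no candidate map. Define also

$$
h=\max\Big\{\frac1m-\frac1n,\ \frac1n\Big\}\le\frac1m,\qquad
\kappa=\sqrt{\frac12\Big(\frac1m-\frac1n+\frac1{mn}\Big)} .
$$

**Lemma 1 (Deterministic Gap Inequality).** *If $\mathcal Y\ge0$, then for every $\Omega$ and every $\mathcal X\ge0$,*

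$$
\operatorname{Gap}(\mathcal X,\Omega)^2\le D(\Omega)+\frac hK\|\mathcal X\|^2 .
$$

*Proof:* See Appendix A.

The statistic $D(\Omega)$ is the deviation of one sample mean, so the following classical result controls it.

**Fact 1** (Serfling [8]; see also [9, Theorem 2.4]). *Fix $y_1,\dots,y_n\in[0,b]$ and $\delta\in(0,1)$. For a uniformly random $m$-subset $\Omega$, with probability at least $1-\delta$,*

$$
\Big|\frac1m\sum_{j\in\Omega}y_j-\frac1n\sum_{j=1}^ny_j\Big|\le b\,\kappa\sqrt{\log(2/\delta)} .
$$

## IV. Performance Analysis

### A. Recoverability under Linear Denoising

Let $\{\boldsymbol S_r^\star,\boldsymbol c_r^\star\}$ be any optimal solution of (1), and let $\mathcal X^\star=\sum_r\boldsymbol S_r^\star\circ\boldsymbol c_r^\star$. Let $v^\natural$ be the objective value at the true factors. Let $\boldsymbol G\succeq\boldsymbol 0$ be the matrix of the quadratic form

$$
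\boldsymbol t^\top\boldsymbol G\boldsymbol t=\Big\|\mathcal O\circledast\sum_r\operatorname{mat}(\boldsymbol Q_r\boldsymbol t_r)\circ\boldsymbol c_r^\star\Big\|^2+\frac\rho2\sum_r\boldsymbol t_r^\top(\boldsymbol\Lambda_r^{-1}-\boldsymbol I)\boldsymbol t_r .
$$

The radii used in [1] are

$$
\alpha=\frac{v^\natural}{\zeta},\qquad
\beta=\frac{\big(\sqrt{2v^\natural}+\|\mathcal O\circledast\mathcal Y\|\big)^2}{\lambda_{\min}(\boldsymbol G)} .\tag{2}
$$

We use (2) whenever it is defined. Although [1, Lemma 2] asserts that $\boldsymbol G$ is nonsingular, this can fail. For example, if $\mathcal Y=0$ then the zero factors are optimal, and their $\boldsymbol G$ is singular as soon as some $\boldsymbol W_r$ has eigenvalue one. For singular $\boldsymbol G$ we set $\beta=\sum_r\|\boldsymbol S_r^\star\|^2$, so that this case is covered too.

**Definition 1 (Solution Set and Gap [1]).** The set $\mathbb X_{\rm sol}$ consists of the tensors $\sum_r\boldsymbol S_r\circ\boldsymbol c_r$ with nonnegative factors satisfying $\sum_r\|\boldsymbol c_r\|^2\le\alpha$ and $\sum_r\|\boldsymbol S_r\|^2\le\beta$. Its gap is

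$$
\operatorname{Gap}^\star(\Omega)=\sup_{\mathcal X\in\mathbb X_{\rm sol}}\operatorname{Gap}(\mathcal X,\Omega).
$$

**Theorem 1 (Recoverability).** *Under Assumptions 1 and 2, every optimal solution of (1) satisfies*

$$
\frac{\|\mathcal X^\star-\mathcal X^\natural\|}{\sqrt{nK}}\le\frac{\sqrt{v^\natural}}{\sqrt{mK}}+\frac{\|\mathcal V\|}{\sqrt{nK}}+\operatorname{Gap}^\star(\Omega).\tag{3}
$$

*Let $\delta\in(0,1)$, $\iota=\|\mathcal Y\|_\infty$ and $\xi=\iota^2+\alpha\beta/K$. With probability at least $1-\delta$, for all optimal solutions and all $\epsilon>0$ simultaneously,*

$$
\operatorname{Gap}^\star(\Omega)^2\le\iota^2\kappa\sqrt{\log\frac2\delta}+\frac{h\alpha\beta}{K}\tag{4}
$$

*and*

$$
\operatorname{Gap}^\star(\Omega)^2\le\frac{\epsilon^2}m+\frac{\epsilon^2}n+\xi\kappa\sqrt{\log\frac{2\,\mathrm N(\mathbb X_{\rm sol},\epsilon)}\delta}.\tag{5}
$$

*Proof:* See Appendix B.

The last term of (5) is exactly the quantity $\varepsilon(\Omega,\delta,\epsilon)$ of [1]. Thus (3) and (5) together are [1, Theorem 1]. The proof establishes (4) and then checks that (5) is weaker.

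### B. Further Discussion

*1) Sharpness:* For $m\le n/2$, the coefficient of $\alpha\beta/K$ in (5) is at least of order $m^{-1/2}$. In (4) it is at most $1/m$, and this order cannot be improved. To see this, call a tensor a *spike* if one entry equals $\sqrt{\alpha\beta}$ and the others vanish. All $nK$ spikes belong to $\mathbb X_{\rm sol}$. Taking a spike at a sampled cell and using the triangle inequality gives

$$
\operatorname{Gap}^\star(\Omega)\ge\sqrt{\alpha\beta/K}\,\big(m^{-1/2}-n^{-1/2}\big)-2\iota .
$$

This also shows a limit of the theorem, whatever its proof. If $\alpha\beta\ge nK\iota^2$, then $\operatorname{Gap}^\star(\Omega)\ge\iota(\sqrt{n/m}-3)$, which is large when sensors are very sparse.

*2) Signed Data:* Gaussian noise can produce negative entries in $\mathcal Y$, a case that the proof in [1] does not treat. The present method extends to it as follows. This extension is not needed for Theorem 1.

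**Proposition 1.** *Drop Assumption 2(iii). Then (3) still holds. With probability at least $1-\delta$, the bounds (4) and (5) hold with their right sides tripled. On the same event, (5) holds unchanged whenever $\mathrm N(\mathbb X_{\rm sol},\epsilon)\ge404$, and in particular whenever $nK\ge404$ and $\epsilon^2<\alpha\beta/2$.*

*Proof:* See Appendix C.

## V. Conclusion

The recoverability theorem for latent domain PnP denoising follows from one deterministic inequality and the concentration of one sample mean. The argument needs no net, covering estimate or union bound. It allows the solution set to depend on the sample, and it gives the optimal order for the dependence of the gap on the radius of that set.

## Appendix A: Proof of Lemma 1

Define three seminorms by

$$
p(\mathcal T)^2=\Big(\frac1m-\frac1n\Big)\frac{\|\mathcal O\circledast\mathcal T\|^2}K,\qquad
q(\mathcal T)^2=\frac{\|\mathcal T-\mathcal O\circledast\mathcal T\|^2}{nK},\qquad
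w(\mathcal T)^2=\frac{\|\mathcal O\circledast\mathcal T\|^2}{nK}.
$$

The mean square of a tensor is $p^2+w^2$ on the sample and $q^2+w^2$ on the whole grid. Put $\mathcal Z=\mathcal Y-\mathcal X$. Since $\big|\sqrt{p^2+w^2}-\sqrt{q^2+w^2}\big|\le|p-q|$, we have

$$
\operatorname{Gap}(\mathcal X,\Omega)\le g:=|p(\mathcal Z)-q(\mathcal Z)|,\qquad D(\Omega)=|p(\mathcal Y)^2-q(\mathcal Y)^2| .\tag{6}
$$

Also $p(\mathcal X)^2+q(\mathcal X)^2\le h\|\mathcal X\|^2/K$. It therefore suffices to show

$$
g^2\le D(\Omega)+p(\mathcal X)^2+q(\mathcal X)^2.\tag{7}
$$

Both $p^2$ and $q^2$ are nonnegatively weighted sums of squared entries, and we use nothing else about them. By symmetry, assume $p(\mathcal Z)=q(\mathcal Z)+g$. If $g\le q(\mathcal X)$, then (7) is immediate. Otherwise,

$$
\begin{aligned}
p(\mathcal Y)^2+p(\mathcal X)^2&\ge p(\mathcal Z)^2=q(\mathcal Z)^2+2g\,q(\mathcal Z)+g^2\\
&\ge\big(q(\mathcal Z)+q(\mathcal X)\big)^2-q(\mathcal X)^2+g^2\\
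&\ge q(\mathcal Y)^2-q(\mathcal X)^2+g^2 .
\end{aligned}
$$

The first inequality uses $\mathcal X,\mathcal Y\ge0$, the second uses $g>q(\mathcal X)$, and the third is the triangle inequality. Rearranging gives (7). ∎

## Appendix B: Proof of Theorem 1

### A. Proof of (3)

Put $e=\|\mathcal O\circledast(\mathcal Y-\mathcal X^\star)\|$ and $P=\sum_r\boldsymbol s_r^{\star\top}\boldsymbol A_r\boldsymbol s_r^\star\ge0$. Optimality gives

$$
e^2+P+\zeta\sum_r\|\boldsymbol c_r^\star\|^2\le v^\natural,
$$

so $\sum_r\|\boldsymbol c_r^\star\|^2\le\alpha$. Writing $\boldsymbol s_r^\star=\boldsymbol Q_r\boldsymbol t_r$, we get

$$
\boldsymbol t^\top\boldsymbol G\boldsymbol t=\|\mathcal O\circledast\mathcal X^\star\|^2+P\le\big(\|\mathcal O\circledast\mathcal Y\|+e\big)^2+P\le\big(\|\mathcal O\circledast\mathcal Y\|+\sqrt{v^\natural}\big)^2 .
$$

Hence $\sum_r\|\boldsymbol S_r^\star\|^2=\|\boldsymbol t\|^2\le\beta$; for singular $\boldsymbol G$ this holds by definition. Thus $\mathcal X^\star\in\mathbb X_{\rm sol}$, and

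$$
\frac{\|\mathcal X^\star-\mathcal X^\natural\|}{\sqrt{nK}}\le\frac{\|\mathcal Y-\mathcal X^\star\|+\|\mathcal V\|}{\sqrt{nK}}\le\frac e{\sqrt{mK}}+\operatorname{Gap}^\star(\Omega)+\frac{\|\mathcal V\|}{\sqrt{nK}} .
$$

Since $e\le\sqrt{v^\natural}$, this proves (3).

### B. Proof of (4)

Apply Fact 1 to the $n$ fixed numbers $\|\mathcal Y(i,j,:)\|^2/K\in[0,\iota^2]$. With probability at least $1-\delta$,

$$
D(\Omega)\le\iota^2\kappa\sqrt{\log(2/\delta)} .\tag{8}
$$

This is the only probabilistic step, and the event (8) does not involve $\alpha$, $\beta$ or $\epsilon$. Every $\mathcal X\in\mathbb X_{\rm sol}$ is nonnegative and satisfies $\|\mathcal X\|\le\sum_r\|\boldsymbol S_r\|\|\boldsymbol c_r\|\le\sqrt{\alpha\beta}$. Lemma 1 now gives (4).

### C. Proof of (5)

If $m=n$, the gap is zero. For $2\le m<n$ we have $h\le\kappa$, because

$$
\Big(\frac1m-\frac1n\Big)^2\le\frac12\Big(\frac1m-\frac1n\Big)\le\kappa^2,\qquad \frac1{n^2}\le\frac{n-m+1}{2mn}=\kappa^2 .
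$$

Write $\mathrm N=\mathrm N(\mathbb X_{\rm sol},\epsilon)$ and $\ell=\log(2\mathrm N/\delta)\ge\log(2/\delta)$. By (4), it suffices to check that

$$
\frac{h\alpha\beta}K\le\frac{\epsilon^2}m+\kappa\sqrt\ell\,\frac{\alpha\beta}K .\tag{9}
$$

If $\mathrm N\ge2$, then $\ell\ge\log4>1$, and (9) follows from $h\le\kappa$.

If $\mathrm N=1$, then one ball of radius $\epsilon$ contains both $0$ and a spike of norm $\sqrt{\alpha\beta}$, so $\alpha\beta\le4\epsilon^2$. One quarter of the left side of (9) is therefore at most $\epsilon^2/m$. The other three quarters are at most the last term, since $h\le\kappa$ and $\sqrt\ell\ge\sqrt{\log2}>3/4$. ∎

## Appendix C: Proof of Proposition 1

The proofs of (3), (6) and (8) do not use the sign of $\mathcal Y$. By (6), the triangle inequality and $|p-q|\le\sqrt{|p^2-q^2|}$,

$$
\operatorname{Gap}(\mathcal X,\Omega)\le\sqrt{D(\Omega)}+p(\mathcal X)+q(\mathcal X).\tag{10}
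$$

The square of the right side is at most three times the right side of (7). The argument of Appendix B then gives the tripled bounds.

Next, write $D(\Omega)=\iota^2d$, with $d=0$ if $\iota=0$. The Cauchy–Schwarz inequality gives $p(\mathcal X)+q(\mathcal X)\le\|\mathcal X\|/\sqrt{mK}$. Applying it again to (10) yields

$$
\operatorname{Gap}^\star(\Omega)^2\le\Big(\iota\sqrt d+\sqrt{\alpha\beta/(mK)}\Big)^2\le\xi\Big(d+\frac1m\Big).
$$

Both $p(\mathcal Y)^2$ and $q(\mathcal Y)^2$ lie in $[0,(1-m/n)\iota^2]$, so $d\le1-m/n$ and $2d/m\le4\kappa^2$. Also $1/m^2\le2\kappa^2$, since $m(n-m+1)\ge n$. On the event (8), therefore,

$$
\Big(d+\frac1m\Big)^2\le\kappa^2\Big(\log\frac2\delta+6\Big)\le\kappa^2\log\frac{2\mathrm N}\delta
$$

whenever $\mathrm N\ge404>\exp(6)$. This gives (5).

Finally, the $nK$ spikes are at mutual distance $\sqrt{2\alpha\beta}$. Hence $\mathrm N\ge nK$ when $\epsilon^2<\alpha\beta/2$. ∎
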